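# Sharp Prediction Intervals for Individual Treatment Effects under a Cross-World Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial reveals the distribution of each potential outcome but not how the two are paired. Prediction intervals for the individual treatment effect (ITE) that protect against every pairing are therefore wide. Bodik, Huang and Yu (2025) shorten them using a lower bound $\rho$ on the cross-world correlation, but for $|\rho|<1$ their guarantees require jointly Gaussian outcomes. We show that, at high coverage levels, a correlation bound alone gives no gain. We replace it by a *cross-world floor*, under which the correlation bound holds however the outcomes are dichotomized. Our main theorem gives the exact worst-case tail probability of the ITE for arbitrary marginals and any lower bound on the copula. It extends Makarov's solution of Kolmogorov's problem to positively dependent potential outcomes and yields the smallest valid equal-tailed interval. We also prove a sharp Gaussian correlation inequality that derives the floor from nonadditive latent-cause models. For Gaussian marginals, dropping joint Gaussianity multiplies miscoverage by at most $e$, and this constant is optimal. A sample version is valid in finite samples and approaches the sharp bound at a nearly parametric rate, uniformly over all marginals.

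## 1 Introduction

Average treatment effects, even within subgroups, do not tell a patient how much she may gain or lose. That question concerns the distribution of $\Delta=Y(1)-Y(0)$, which depends on the joint law of two outcomes that are never observed together.

Existing prediction intervals mostly sit at two extremes. Assumption-free intervals allow every joint law, including those in which treatment reverses the ranking of patients (Lei and Candès, 2021; Zhang and Richardson, 2025). The $CW(\rho)$ intervals of Bodik, Huang and Yu (2025) use expert knowledge that $\operatorname{cor}(Y(0),Y(1)\mid X)\ge\rho$ and are much shorter. However, they rely on a Gaussian copula, which is as untestable as $\rho$ and harder to defend. Those authors propose combining $\rho$ with Fréchet–Hoeffding-type bounds as a direction for future work.

We ask what a lower bound on dependence is worth by itself. Let $F_t$ be the distribution function of $Y(t)$ given $X=x$, and let $C_\rho$ be the Gaussian copula.

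**Definition 1 (Cross-world floor).** The floor with parameter $\rho\in[-1,1]$ holds at $x$ if
$$
P\big(Y(0)\le a,\ Y(1)\le b\mid X=x\big)\ \ge\ C_\rho\big(F_0(a),F_1(b)\big)\qquad\text{for all }a,b. \tag{1}
$$

Equivalently, every nondegenerate $2\times2$ table obtained by cutting the outcomes into "low" and "high" has tetrachoric correlation at least $\rho$. For jointly Gaussian outcomes, (1) says exactly that the correlation is at least $\rho$. In general it restricts neither marginal. It is vacuous at $\rho=-1$, is positive quadrant dependence at $\rho=0$, and is rank preservation at $\rho=1$.

Our goal is the smallest interval $[c^-,c^+]$ such that every law obeying (1) satisfies
$$
P(\Delta<c^-\mid X=x)\le\alpha/2,\qquad P(\Delta>c^+\mid X=x)\le\alpha/2. \tag{2}
$$

**Our contributions** are as follows.

- We solve this problem exactly (Theorem 2). If $P_\rho$ couples the marginals by $C_\rho$, the largest possible value of $P(\Delta\ge c)$ under (1) is
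$$
\inf_{-\infty=s_0<\dots<s_k=\infty}\ \sum_{j=1}^k P_\rho\big(Y(0)\le s_j,\ Y(1)>s_{j-1}+c\big).
$$
The result holds for all marginals and for every lower bound on the copula.
- We derive (1) from structural models in which the two outcomes respond to latent causes in similar directions (Theorem 1).
- We quantify the robustness of $CW(\rho)$ to the copula, with the optimal constant $e$ (Theorem 3).
- We give a finite-sample procedure whose error is nearly optimal, without regularity conditions on the marginals (Theorem 4).

**Outline.** Section 2 discusses the assumption and earlier work. Section 3 constructs the intervals, Section 4 gives further guarantees, and Section 5 works through examples. All proofs are in the Appendix.

## 2 Cross-World Floor

### 2.1 Notation and preliminaries

Units are i.i.d., and strong ignorability and overlap hold. The data then identify $F_0$ and $F_1$, and every coupling of them is compatible with the data. We fix $x$ and suppress the conditioning on $X=x$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

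A *quasi-copula* is a function $Q:[0,1]^2\to[0,1]$ that is nondecreasing and 1-Lipschitz in each argument, with $Q(u,0)=Q(0,u)=0$ and $Q(u,1)=Q(1,u)=u$. Every copula is one. Let $\mathcal P(Q)$ be the set of couplings of $F_0,F_1$ satisfying (1) with $Q$ in place of $C_\rho$. It always contains the rank-preserving coupling.

This generality allows partial knowledge. Suppose we know only that $P(Y(0)\le a_i,Y(1)\le b_i)\ge\theta_i$ for finitely many $i$. With $u_i=F_0(a_i)$ and $v_i=F_1(b_i)$, this is the floor given by the quasi-copula (Tankov, 2011)
$$
Q(u,v)=\max\Big\{0,\ u+v-1,\ \max_i\big[\theta_i-(u_i-u)_+-(v_i-v)_+\big]\Big\}.
$$

### 2.2 Connection with existing literature

Without assumptions on dependence, Makarov (1981) and Rüschendorf (1982) showed that
$$
\max P(\Delta\ge c)=\inf_s\{F_0(s)+1-F_1(s+c)\}. \tag{3}
$$
Fan and Park (2010) developed inference for this bound. Williamson and Downs (1990) and Embrechts, Höing and Juri (2003) gave sharp bounds for a *sum* under a lower bound on the copula. For the difference $\Delta$, their results require an *upper* bound on the dependence between the potential outcomes. A floor is the opposite restriction.

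Positive dependence has been used to narrow treatment effect distributions at least since Heckman, Smith and Clements (1997). Frandsen and Lefgren (2021) obtain bounds under mutual stochastic monotonicity, which is stronger than positive quadrant dependence. Mandel and Rodan (2026) show that standard positive dependence conditions do not make independence a worst case for the probability of benefit. He and Li (2026) and Chaoge et al. (2026) use copulas for ordinal effects and for probabilities of causation.

The closest explicit bound under a floor comes from convex ordering (see Bignozzi, Puccetti and Rüschendorf, 2015):
$$
P(\Delta\ge c)\le\inf_{h>0}\ h^{-1}E_\rho(\Delta-c+h)_+ . \tag{4}
$$
It is not sharp and needs finite means. Bartl et al. (2022) give general transport duality under constraints of this type. To our knowledge, no explicit sharp bound was known, even for $\rho=0$.

One might hope to use Pearson correlation in place of (1). The following result shows why this fails. Kaas, Laeven and Nelsen (2009) make related observations about measures of association in risk aggregation.

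**Proposition 1 (A correlation bound is not enough).** Let $F_0,F_1$ have finite positive variances, and let $r$ be smaller than the correlation of their rank-preserving coupling. For all sufficiently small $\alpha$, the smallest interval satisfying (2) for all couplings with correlation at least $r$ equals the smallest one satisfying (2) for all couplings.

### 2.3 Plausible values of $\rho$: nonadditive latent structure

Bodik et al. motivate $\rho$ by an additive latent factor and caution that interactions may change the conclusion. The next theorem allows interactions among any number of latent causes.

**Theorem 1 (Aligned causes imply the floor).** Let $\xi\sim\mathcal N(0,I_d)$ and $Y(t)=g_t(f_t(\xi))$, where $f_t:\mathbb R^d\to\mathbb R$ is Lipschitz and $g_t$ is nondecreasing. Suppose that, for some $\rho\in[0,1]$,
$$
\langle\nabla f_0(z),\nabla f_1(z')\rangle\ \ge\ \rho\,|\nabla f_0(z)|\,|\nabla f_1(z')|\qquad\text{for almost all }z,z'. \tag{5}
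$$
Then (1) holds. Equality holds in (1) when $f_0,f_1$ are nonzero linear functions whose gradients meet at angle $\arccos\rho$.

Thus the Gaussian copula is the *least dependent* copula these models can produce. For $\rho=0$, this is a classical positive correlation inequality in the tradition of Harris (1960) and Pitt (1982). Keller, Mossel and Sen (2014) give quantitative versions in terms of influences, up to constants. We have not seen the sharp statement for $\rho>0$ before. Its proof adapts the interpolation used by Mossel and Neeman (2015) and Eldan (2015) for Borell's noise stability inequality, which bounds a joint probability from above.

Two special cases help in choosing $\rho$.

*A shared trait.* Let $Y(t)=f_t(H,\varepsilon_t)$, with $H$ scalar and $H,\varepsilon_0,\varepsilon_1$ independent standard Gaussian. Suppose $\partial_Hf_t\ge\sqrt{r_t}\,|\nabla f_t|$, so that $H$ accounts for at least a fraction $r_t$ of the local variance. Then (5) holds with $\rho=\sqrt{r_0r_1}$. For linear $f_t$, this is the variance-share formula of Bodik et al.

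*Bounded effect modification.* Suppose each $\partial_if_t$ stays between $w_i$ and $\Lambda w_i$ across individuals and arms, for some constants $w_i$ and $\Lambda\ge1$. For $a=\nabla f_0(z)$ and $b=\nabla f_1(z')$, expanding $\sum_i(\Lambda a_i-b_i)(\Lambda b_i-a_i)\ge0$ gives (5) with
$$
\rho=\frac{2\Lambda}{1+\Lambda^2}.
$$
A twofold variation in the effect of every cause therefore still gives $\rho=0.8$.

It is not enough to impose (5) at $z=z'$. For $f_t(\xi)=\xi_{t+1}+\lambda\max_{i\ge3}\xi_i$, the gradients at a common point have cosine $\lambda^2/(1+\lambda^2)$. Yet the outcomes become independent as $d\to\infty$, since the variance of the maximum tends to zero.

## 3 Constructing Prediction Intervals for ITE under the Floor

### 3.1 A union bound over ranges of the outcome

The floor caps the probability of being low in one world and high in the other:
$$
\begin{aligned}
P\big(Y(0)\le a,\ Y(1)>b\big)&\le N(a,b):=F_0(a)-Q\big(F_0(a),F_1(b)\big),\\
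P\big(Y(0)>a,\ Y(1)\le b\big)&\le N'(a,b):=F_1(b)-Q\big(F_0(a),F_1(b)\big).
\end{aligned}
$$
If $Y(0)\in(s,s']$ and $\Delta\ge c$, then $Y(0)\le s'$ and $Y(1)>s+c$. We can therefore bound $P(\Delta\ge c)$ by adding caps over a partition of the line. Define
$$
\Psi^+(c)=\inf\sum_{j=1}^kN(s_j,\,s_{j-1}+c),\qquad
\Psi^-(c)=\inf\sum_{j=1}^kN'(s_{j-1},\,s_j+c), \tag{6}
$$
where the infima run over all $k\ge1$ and all $-\infty=s_0<\dots<s_k=\infty$.

### 3.2 $FL(\rho)$ prediction intervals

**Definition 2.** For $\alpha\in(0,1)$, the floor interval is $FL_\alpha(Q)=[c^-,c^+]$, where
$$
c^-=\sup\{c:\Psi^-(c)\le\alpha/2\},\qquad c^+=\inf\{c:\Psi^+(c)\le\alpha/2\}.
$$
We write $FL_\alpha(\rho)$ when $Q=C_\rho$.

The events added in (6) overlap, and they include outcomes outside the tail of interest. Nevertheless, the bound loses nothing.

**Theorem 2 (Sharp bounds and optimality).** For all marginals $F_0,F_1$, every quasi-copula $Q$ and every $c\in\mathbb R$,
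$$
\max_{P\in\mathcal P(Q)}P(\Delta\ge c)=\Psi^+(c),\qquad
\max_{P\in\mathcal P(Q)}P(\Delta\le c)=\Psi^-(c).
$$
Each maximum is attained by a population with two types, within each of which treatment preserves ranks. Consequently, $FL_\alpha(Q)$ satisfies (2) for every $P\in\mathcal P(Q)$ and is contained in every closed interval that does.

For $\rho=-1$, one cut suffices and (6) reduces to Makarov's bound (3). For $\rho=1$, it gives the distribution of the quantile treatment effect. Under positive quadrant dependence, it reads
$$
\max P(\Delta\ge c)=\inf\sum_j F_0(s_j)\{1-F_1(s_{j-1}+c)\}.
$$
Changing the sign of $Y(0)$ gives the sharp tail bound for a sum of two risks under an upper bound on their copula.

**Computation.** If $Y(0)$ takes values $v_1<\dots<v_m$, then (6) is a shortest-path problem. With $A_0=0$,
$$
A_j=\min_{1\le i\le j}\big\{A_{i-1}+N\big(v_j,(v_i+c)-\big)\big\},\qquad\Psi^+(c)=A_m,
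$$
where the trailing minus denotes a left limit. This takes $O(m^2)$ operations.

**Covariates.** If a floor holds at every $x$, the sharp bound on $P(\Delta\ge c(X))$ is $E\,\Psi_X^+(c(X))$. Indeed, by right-continuity the infima and suprema in the proof can be restricted to rational points, so the extremal laws are measurable in $x$.

## 4 Theoretical guarantees

### 4.1 The price of dropping joint Gaussianity

Suppose $F_t=\mathcal N(\mu_t,\sigma_t^2)$ with $\sigma_t>0$. Put
$$
\tau=\mu_1-\mu_0,\qquad D=\sqrt{\sigma_0^2+\sigma_1^2-2\rho\sigma_0\sigma_1},\qquad z=\Phi^{-1}(1-\alpha/2).
$$
The oracle $CW(\rho)$ interval is $\tau\pm zD$. The next result keeps the testable assumption of Gaussian marginals and drops the Gaussian copula. It also covers intervals that only control the two tails in total.

**Theorem 3 (Gaussian marginals).** Let $|\rho|<1$.

(a) For all $l<u$,
$$
\sup_{P\in\mathcal P(C_\rho)}P(\Delta\notin[l,u])\ \le\ e\,P_\rho(\Delta\notin[l,u]). \tag{7}
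$$
Moreover, $FL_\alpha(\rho)\subseteq\tau\pm2D\varphi(z)/\alpha$.

(b) The ratio of the two sides of (7) tends to one as $l\to-\infty$ and $u\to\infty$.

(c) As $\alpha\to0$, every interval with coverage at least $1-\alpha$ throughout $\mathcal P(C_\rho)$ has half-length at least $D\{z+(1+o(1))/z\}$. The interval $FL_\alpha(\rho)$ attains this expansion.

Part (a) follows from (4) by a standard tail comparison (Pinelis, 1998; Bentkus, 2004). The matching lower bounds use Theorem 2.

Running $CW(\rho)$ at level $\alpha/e$ is thus valid under the floor alone, and no smaller constant works at all levels. At high coverage, the floor recovers the length of $CW(\rho)$ to first order. By Proposition 1, a Pearson bound gives no improvement in the same regime.

### 4.2 When the marginals are estimated

Let $q(u,w)=u-C_\rho(u,1-w)$. Then
$$
N(a,b)=q\big(F_0(a),1-F_1(b)\big),\qquad N'(a,b)=q\big(F_1(b),1-F_0(a)\big).
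$$
Given estimates $\hat F_0,\hat F_1$, replace each argument of $q$ by its estimate plus $\varepsilon$, capped at one. This defines $\hat\Psi^\pm$ and $\widehat{FL}_\alpha(\rho)$.

**Theorem 4 (Finite samples).** Let $0<\varepsilon\le1/8$. On the event $\max_t\|\hat F_t-F_t\|_\infty\le\varepsilon$, the following hold.

(a) For all $\rho$ and $c$ simultaneously, $\hat\Psi^\pm(c)\ge\Psi^\pm(c)$. Hence $\widehat{FL}_\alpha(\rho)\supseteq FL_\alpha(\rho)$.

(b) For $|\rho|<1$ and all $c$,
$$
\hat\Psi^\pm(c)\le\Psi^\pm(c)+\kappa,\qquad \kappa=K_\rho\,\varepsilon\log^2(1/\varepsilon),
$$
where $K_\rho$ depends only on $\rho$. Hence $\widehat{FL}_\alpha(\rho)\subseteq FL_{\alpha-2\kappa}(\rho)$ whenever $2\kappa<\alpha$.

Take $n$ observations per arm in a stratum and use the empirical distribution functions. Massart's (1990) inequality states that $P(\|\hat F_t-F_t\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}$. The event in Theorem 4 therefore has probability at least $1-\beta$ for $\varepsilon=\sqrt{\log(4/\beta)/(2n)}$. On this event, the interval satisfies (2) for a new unit, conditionally on the data.

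For fixed $\beta$, the error is $O(n^{-1/2}\log^2n)$ for all marginals. The exponent cannot be improved: if $Y(0)\equiv0$ and $Y(1)$ is binary, then $\Psi^+(1)$ is a binomial proportion.

With continuous covariates, any valid confidence band for $F_t(\cdot\mid x)$ can be used. In a completely randomized trial, one can instead apply the method to the residuals $Y(t)-\hat\mu_t(X)$ of regressions fitted on separate data. This gives marginal coverage if the floor holds for the residual pair, which is a different assumption from (1).

## 5 Numerical examples

These examples are direct evaluations of the formulas above.

**Gaussian marginals.** With unit variances and $\alpha=0.1$, the half-lengths are:

| $\rho$ | No assumption | Floor (upper bound, Theorem 3a) | Jointly Gaussian |
|---|---|---|---|
| 0 | 3.92 | 2.92 | 2.33 |
| 0.5 | 3.92 | 2.07 | 1.64 |
| 0.8 | 3.92 | 1.31 | 1.04 |
| 0.9 | 3.92 | 0.93 | 0.74 |

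**Ordinal outcomes.** On $\{0,1,2\}$, let $Y(0)$ have probabilities $(0.6,0.1,0.3)$ and $Y(1)$ have probabilities $(0.3,0.1,0.6)$. Take $\rho=0$. For the probability of harm, $P(\Delta\le-1)$, Makarov's bound is $0.40$ and the convex-order bound is $0.24$. The sharp bound is $0.16$. It is attained by the following table, whose rows are indexed by $Y(0)$:
$$
\begin{pmatrix}0.18&0.06&0.36\\0.04&0&0.06\\0.08&0.04&0.18\end{pmatrix}.
$$

**Heavy tails.** Let both outcomes have Student's distribution with $\nu$ degrees of freedom and survival function $\bar F$, and take $\rho=0$. For $0<\eta<1/2$, cuts at $-(1-\eta)c$ and $-\eta c$ give
$$
\Psi^+(c)\le2\bar F((1-\eta)c)+\bar F(\eta c)^2 .
$$
Independence attains $(2+o(1))\bar F(c)$, so $\Psi^+(c)\sim2\bar F(c)$ as $c\to\infty$. Makarov's bound is asymptotically $2^\nu$ times too large. Bound (4) is $(\nu/(\nu-1))^\nu$ times too large for $\nu>1$ and is vacuous for $\nu\le1$.

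## 6 Conclusion and Future Research

A lower bound on cross-world dependence can be used without committing to a copula or to Gaussian outcomes. Theorem 2 gives the exact consequence of such a bound for each tail of the ITE, and Theorem 1 supplies structural conditions under which it holds.

Three questions remain open. For intervals that only control total miscoverage, we prove optimality only asymptotically and for Gaussian marginals. In general, Theorem 2 shows that every such interval contains $FL_{2\alpha}$ when $\alpha<1/2$. We do not have a sharp formula under simultaneous lower and upper bounds on the copula. Finally, the extremal laws of Theorem 2 need not arise from models satisfying (5), so those models may admit shorter intervals.

## References

- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
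- Bartl, D., Kupper, M., Lux, T. and Papapantoleon, A. (2022). Marginal and dependence uncertainty: bounds, optimal transport, and sharpness. *SIAM J. Control Optim.* 60.
- Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* 32.
- Bignozzi, V., Puccetti, G. and Rüschendorf, L. (2015). Reducing model risk via positive and negative dependence assumptions. *Insurance Math. Econom.* 61.
- Bobkov, S. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.
- Bodik, J., Huang, Y. and Yu, B. (2025). Cross-world assumption and refining prediction intervals for individual treatment effects. arXiv:2507.12581.
- Chaoge, J., Han, K., Liu, F. and Wu, P. (2026). Probabilities of causation for continuous outcomes: bounds and identification. arXiv:2605.01883.
- Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.
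- Embrechts, P., Höing, A. and Juri, A. (2003). Using copulae to bound the Value-at-Risk for functions of dependent risks. *Finance Stoch.* 7.
- Fan, Y. and Park, S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.
- Frandsen, B. and Lefgren, L. (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program. *Quant. Econ.* 12.
- Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
- He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.
- Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64.
- Kaas, R., Laeven, R. and Nelsen, R. (2009). Worst VaR scenarios with given marginals and measures of association. *Insurance Math. Econom.* 44.
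- Keller, N., Mossel, E. and Sen, A. (2014). Geometric influences II: correlation inequalities and noise sensitivity. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- Lei, L. and Candès, E. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83.
- Makarov, G. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26.
- Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17.
- Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, Birkhäuser.
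- Pitt, L. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10.
- Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14.
- Tankov, P. (2011). Improved Fréchet bounds and model-free pricing of multi-asset options. *J. Appl. Probab.* 48.
- Williamson, R. and Downs, T. (1990). Probabilistic arithmetic I. *Int. J. Approx. Reason.* 4.
- Zhang, Z. and Richardson, T. (2025). Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.

## Appendix: Proofs

### A.1 Proof of Theorem 1

It suffices to treat $\rho<1$, since the case $\rho=1$ follows by continuity. Fix $y_0,y_1$ and let $E_t=\{z:g_t(f_t(z))\le y_t\}$. We must show
$$
P(\xi\in E_0\cap E_1)\ge C_\rho\big(P(\xi\in E_0),P(\xi\in E_1)\big).
$$
We may assume that both probabilities on the right lie in $(0,1)$. Then $E_t=f_t^{-1}(J_t)$ for a lower half-line $J_t$.

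Write $T_sh(z)=E\,h(z+\sqrt s\,\xi)$ and $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. For $s>0$, the functions
$$
u_t=T_s1_{E_t}\in(0,1),\qquad a_t=\Phi^{-1}(u_t)
$$
are smooth, and $\nabla a_t=\nabla u_t/I(u_t)$. For bounded $h$,
$$
\nabla T_sh(z)=s^{-1/2}E\big[h(z+\sqrt s\,\xi)\,\xi\big]. \tag{8}
$$

**Step 1: an upper bound on each gradient.** Let $\theta$ be a unit vector. Among events of probability $u$, the integral of $\langle\xi,\theta\rangle$ is largest on a half-space, where it equals $I(u)$. Thus (8) gives the estimate of Bakry and Ledoux (1996),
$$
|\nabla a_t|^2\le1/s. \tag{9}
$$

**Step 2: a lower bound on their inner product.** Choose nonincreasing $C^1$ functions $\chi_{t,n}:\mathbb R\to[0,1]$, each with bounded derivative, that converge pointwise to $1_{J_t}$. Set $h_{t,n}=\chi_{t,n}\circ f_t$. Its gradient is a nonpositive multiple of $\nabla f_t$, so $h_{0,n},h_{1,n}$ satisfy (5). Integrating (5) over two independent Gaussian points gives
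$$
\langle\nabla T_sh_{0,n},\nabla T_sh_{1,n}\rangle\ge\rho\;T_s|\nabla h_{0,n}|\;T_s|\nabla h_{1,n}|.
$$

Bobkov's (1997) inequality states that, for Lipschitz $h:\mathbb R^d\to[0,1]$,
$$
I(Eh(\xi))\le E\sqrt{I(h(\xi))^2+|\nabla h(\xi)|^2}.
$$
Applying it to $h_{t,n}(z+\sqrt s\,\cdot)$ yields
$$
\sqrt s\;T_s|\nabla h_{t,n}|\ge\big(I(T_sh_{t,n})-T_sI(h_{t,n})\big)_+ .
$$
As $n\to\infty$, dominated convergence and (8) give $T_sI(h_{t,n})\to0$, $T_sh_{t,n}\to u_t$ and $\nabla T_sh_{t,n}\to\nabla u_t$. Since $\rho\ge0$, we obtain
$$
\langle\nabla a_0,\nabla a_1\rangle\ge\rho/s. \tag{10}
$$

**Step 3: interpolation.** Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$, evaluated at $(a_0,a_1)$. Differentiating $\partial_1C_\rho(u_0,u_1)=\Phi\big((a_1-\rho a_0)/\sqrt{1-\rho^2}\big)$ and using symmetry gives
$$
\partial_{11}C_\rho=-\frac{\rho\varphi_\rho}{\varphi(a_0)^2},\qquad
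\partial_{12}C_\rho=\frac{\varphi_\rho}{\varphi(a_0)\varphi(a_1)},\qquad
\partial_{22}C_\rho=-\frac{\rho\varphi_\rho}{\varphi(a_1)^2}.
$$
Let $W$ be standard Brownian motion in $\mathbb R^d$. The processes $M_t(r)=T_{1-r}1_{E_t}(W_r)$, $0\le r<1$, are martingales converging to $1_{E_t}(W_1)$. By Itô's formula, the drift of $C_\rho(M_0(r),M_1(r))$ is
$$
\varphi_\rho\Big\{\langle\nabla a_0,\nabla a_1\rangle-\frac\rho2\big(|\nabla a_0|^2+|\nabla a_1|^2\big)\Big\},
$$
evaluated at $s=1-r$ and $z=W_r$. It is nonnegative by (9) and (10).

The process is bounded, so it is a submartingale. It starts at $C_\rho(P(\xi\in E_0),P(\xi\in E_1))$ and converges to $1_{E_0\cap E_1}(W_1)$. Taking expectations proves the inequality. For linear $f_t$ at angle $\arccos\rho$, equality is the definition of $C_\rho$. ∎

### A.2 Proof of Theorem 2

The statement for $\Psi^-$ follows from that for $\Psi^+$ by exchanging the arms. Replacing $Y(1)$ by $Y(1)-c$, we may take $c=0$. Write $\psi=\Psi^+(0)$. Section 3.1 shows that $P(\Delta\ge0)\le\psi$ throughout $\mathcal P(Q)$. We construct a law attaining this value.

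All functions below are defined on $[-\infty,\infty]$. Put $G_0(a,b)=Q(F_0(a),F_1(b))$. The quasi-copula properties give $G_0(a,b)\le\min\{F_0(a),F_1(b)\}$ and, for $a\le a'$ and $b\le b'$,
$$
\begin{aligned}
0&\le N(a',b)-N(a,b)\le F_0(a')-F_0(a),\\
0&\le N(a,b)-N(a,b')\le F_1(b')-F_1(b).
\end{aligned}\tag{11}
$$
Also $N\ge0$, $N(a,-\infty)=F_0(a)$ and $N(a,\infty)=0$.

**Step 1: the control outcomes of the first type.** Set $A(-\infty)=0$ and, for $a>-\infty$,
$$
A(a)=\inf_{-\infty=s_0<\dots<s_k=a}\ \sum_{j=1}^kN(s_j,s_{j-1}).
$$
Then $A(\infty)=\psi$, and the one-step chain gives $0\le A\le F_0$.

Let $-\infty<a<a'$. In a chain ending at $a'$, replace the first point that is at least $a$ by $a$ and discard the later points. By (11), this does not increase the sum. Conversely, moving the endpoint of a chain from $a$ to $a'$ adds at most $F_0(a')-F_0(a)$. Therefore
$$
0\le A(a')-A(a)\le F_0(a')-F_0(a)\qquad(a\le a'). \tag{12}
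$$
Moreover,
$$
A(a)\le A(b)+N(a,b)\qquad\text{for all }a,b. \tag{13}
$$
For $b<a$, this follows by appending $a$ to a chain ending at $b$. For $b\ge a$, it follows from monotonicity.

**Step 2: their treated outcomes.** Define
$$
B(b)=\sup_{a\in[-\infty,\infty]}\{A(a)-N(a,b)\}.
$$
Then $B(-\infty)=0$ and $B(\infty)=\psi$. By (13), $B\le A$. By (11),
$$
0\le B(b')-B(b)\le F_1(b')-F_1(b)\qquad(b\le b'). \tag{14}
$$

We claim that
$$
-N'(a,b)\le A(a)-B(b)\le N(a,b). \tag{15}
$$
The right inequality follows from the definition of $B$. For the left one, we must bound $A(a')-A(a)-N(a',b)$ by $N'(a,b)$ for every $a'$. If $a'\le a$, this quantity is nonpositive. If $a'>a$, then by (12) it is at most
$$
F_0(a')-F_0(a)-N(a',b)=G_0(a',b)-F_0(a)\le F_1(b)-G_0(a,b)=N'(a,b).
$$

**Step 3: the coupling.** By (12) and (14), $A$ and $B$ are distribution functions of measures on $\mathbb R$ of mass $\psi$. Likewise, $F_0-A$ and $F_1-B$ are distribution functions of measures of mass $1-\psi$. These functions inherit right-continuity and continuity at $\pm\infty$ from $F_0$ and $F_1$.

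Couple $A$ with $B$ by matching quantiles, and couple $F_0-A$ with $F_1-B$ in the same way. The sum of the two couplings has marginals $F_0,F_1$. Its distribution function is
$$
\begin{aligned}
G(a,b)&=\min\{A(a),B(b)\}+\min\{F_0(a)-A(a),\,F_1(b)-B(b)\}\\
&=\min\{F_0(a),\ F_1(b),\ F_0(a)-A(a)+B(b),\ F_1(b)+A(a)-B(b)\}.
\end{aligned}\tag{16}
$$
By (15), all four terms are at least $G_0(a,b)$. Thus this law belongs to $\mathcal P(Q)$.

Since $B\le A$, every quantile of $B$ is at least the corresponding quantile of $A$. The first component, which has mass $\psi$, is therefore supported on $\{\Delta\ge0\}$. This proves attainment.

**Step 4: the interval.** The function $\Psi^+$ is nonincreasing, with limits $1$ and $0$ at $-\infty$ and $\infty$. Hence $c^+$ is finite. Every $P\in\mathcal P(Q)$ satisfies
$$
P(\Delta>c^+)=\lim_{c\downarrow c^+}P(\Delta\ge c)\le\alpha/2.
$$
If $u<c^+$, choose $c\in(u,c^+)$. The extremal law at $c$ has $P(\Delta>u)\ge\Psi^+(c)>\alpha/2$. The lower endpoint is treated in the same way. ∎

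### A.3 Proof of Proposition 1

Let $\overline G(a,b)=\min\{F_0(a),F_1(b)\}$ and $\underline G(a,b)=(F_0(a)+F_1(b)-1)_+$. By Hoeffding's covariance identity, a coupling with distribution function $G$ falls short of the maximal covariance by $\iint(\overline G-G)\,da\,db$.

The function $\overline G-\underline G$ is integrable because the variances are finite. By dominated convergence, there is $\alpha_0>0$ such that $\|\overline G-G\|_\infty\le\alpha_0$ implies correlation at least $r$.

Fix $c$, and take the extremal law of Theorem 2 for $\rho=-1$, with $\psi=\Psi^+(c)$. By (16), $\|\overline G-G\|_\infty\le\psi$. If $\psi>\alpha_0$, mix this law with the rank-preserving coupling, giving the extremal law weight $\alpha_0/\psi$. In either case we obtain correlation at least $r$ and $P(\Delta\ge c)\ge\min(\psi,\alpha_0)$.

For $\alpha<2\alpha_0$, Step 4 of A.2 now gives the same upper endpoint with and without the correlation constraint. The lower endpoint is symmetric. ∎

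### A.4 Proof of Theorem 3

**Part (a).** Use the cuts $s_j=\theta+jh$, $|j|\le k$, in (6) and let $k\to\infty$. The two end terms vanish, so
$$
\Psi^+(c)\le\sum_{j\in\mathbb Z}P_\rho\big(Y(0)\le\theta+jh<Y(1)-c+h\big).
$$
Averaging over $\theta\in[0,h)$ gives $\Psi^+(c)\le h^{-1}E_\rho(\Delta-c+h)_+$.

The function $S(s)=P_\rho(\Delta>s)$ is log-concave. Hence $S(s)\le S(c)e^{-(s-c)/h}$ for $h=-S(c)/S'(c)$, and
$$
\Psi^+(c)\le h^{-1}\int_{c-h}^\infty S(s)\,ds\le e\,S(c). \tag{17}
$$
Adding the corresponding bound for the lower tail proves (7).

Now choose $c=\tau+2D\varphi(z)/\alpha$ and $c-h=\tau+zD$. Then
$$
E_\rho(\Delta-c+h)_+=D\{\varphi(z)-z\alpha/2\}=h\alpha/2.
$$
Thus $\Psi^+(c)\le\alpha/2$, and the inclusion follows by symmetry.

**Part (b), Step 1: separating the tails.** Split $P_\rho$ into its restrictions to $\{\Delta>\tau\}$ and $\{\Delta\le\tau\}$. After normalization, apply Theorem 2 to each part, with its own marginals and with its own copula as the floor. Maximize the upper tail in the first part and the lower tail in the second.

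Each modified part keeps its marginals and has a distribution function at least as large as before. Their sum therefore lies in $\mathcal P(C_\rho)$. By symmetry and continuity of $S$, it suffices to show that, as $c\to\infty$,
$$
\inf\sum_jV(s_{j-1},s_j)\ge(e-o(1))\,S(c), \tag{18}
$$
where $V(s,s')=P_\rho\big(Y(0)\le s',\ Y(1)>s+c,\ \Delta>\tau\big)$.

**Step 2: a bound for each term.** Let $p(y,\delta)$ be the density of $(Y(0),\Delta)$ under $P_\rho$. Given $\Delta=\delta$, the variable $Y(0)$ is normal with affine mean $m(\delta)$ and constant variance $v^2>0$.

Fix $R>0$ and $L\ge4$. Put $J=[m(c)-R,\,m(c)+R]$ and $\lambda=(c-\tau)/D^2$. The Gaussian density formula gives
$$
p(y',c+r)=(1+o(1))\,p(y,c)\,e^{-\lambda r}, \tag{19}
$$
uniformly for $y\in J$, $|y'-y|\le2L/\lambda$ and $|r|\le L/\lambda$. For large $c$, these points have $c+r>\tau$.

Let $\gamma_L=\int_0^Lwe^{-w}dw$. We claim that, uniformly over $s<s'$,
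$$
V(s,s')\ge(1-o(1))\,\frac{e\gamma_L}{\lambda}\int_{[s,s']\cap J}p(y,c)\,dy. \tag{20}
$$
Shrinking $[s,s']$ can only decrease $V$, so we may assume $[s,s']\subseteq J$. Put $h=s'-s$. When $\Delta=c+r>\tau$, the event defining $V$ is $s-r<Y(0)\le s'$.

If $h\le L/\lambda$, let $\bar p=\max_{[s,s']}p(\cdot,c)$. By (19),
$$
V(s,s')\ge(1-o(1))\,\bar p\int_{-h}^{L/\lambda}(h+r)e^{-\lambda r}dr
\ge(1-o(1))\,\bar p\,\gamma_L\frac{e^{\lambda h}}{\lambda^2}.
$$
The inequality $e^{\lambda h}\ge e\lambda h$ gives (20).

If $h>L/\lambda$, keep only $r\in[-2/\lambda,0]$ and $Y(0)\in(s+2/\lambda,s']$. Then
$$
V(s,s')\ge(1-o(1))\frac{e^2-1}{\lambda}\int_{s+2/\lambda}^{s'}p(y,c)\,dy
\ge(1-o(1))\frac{e^2-1}{2\lambda}\int_s^{s'}p(y,c)\,dy.
$$
The last step uses (19) to compare $[s,s+2/\lambda]$ with the next interval of the same length. Since $(e^2-1)/2>e$, (20) holds in this case too.

**Step 3: summation.** Mills' inequality gives $\lambda^{-1}\int_{\mathbb R}p(y,c)\,dy\ge S(c)$. The window $J$ carries a fraction $2\Phi(R/v)-1$ of this integral. Sum (20) over any partition, let $c\to\infty$, and then let $R,L\to\infty$. This proves (18).

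**Part (c).** Since $P_\rho\in\mathcal P(C_\rho)$, valid intervals have $l\to-\infty$ and $u\to\infty$ as $\alpha\to0$. By (b), their miscoverage under $P_\rho$ is at most $(1+o(1))\alpha/e$. Their half-length is therefore at least
$$
D\,\Phi^{-1}\Big(1-\frac{(1+o(1))\alpha}{2e}\Big)=D\Big\{z+\frac{1+o(1)}z\Big\}.
$$
By (17), $FL_\alpha(\rho)$ has half-length at most $D\,\Phi^{-1}(1-\alpha/(2e))$, which has the same expansion. ∎

### A.5 Proof of Theorem 4

Put $\delta=2\varepsilon$. On the stated event, each inflated argument of $q$ lies between its true value and that value plus $\delta$. Part (a) follows because $q$ is nondecreasing in both arguments. For (b), it suffices to treat $\Psi^+$.

**Step 1: relative stability of one term.** We claim that there is $K=K'_\rho\log(1/\delta)\ge2$ such that
$$
\partial_u\log q,\ \partial_w\log q\le\frac K{\min(u,w)}\qquad\text{for }u,w\in[\delta,1). \tag{21}
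$$
By symmetry, consider $\partial_u$. If $1-u\le w/2$, then $q\ge u+w-1\ge w/2$ and $\partial_uq\le1$, which gives (21).

Otherwise, let $a=\Phi^{-1}(u)$ and $b=\Phi^{-1}(w)$. The value $q(u,w)$ is the standard bivariate normal distribution function with correlation $-\rho$ at $(a,b)$. Its logarithm $g(a)$ is nonpositive and concave in $a$. Hence
$$
g'(a)\le g(a)-g(a-1)\le-g(a-1).
$$
Both $a$ and $b$ are at least $-\ell$, where $\ell=\sqrt{2\log(1/\delta)}$. Integrating the normal density over $[-\ell-2,-\ell-1]^2$ bounds $-g(a-1)$ by a multiple of $\log(1/\delta)$ that depends only on $\rho$.

Finally, $\partial_u\log q=g'(a)/\varphi(a)$, and
$$
\varphi(a)\ge\tfrac12\min(u,1-u)\ge\tfrac14\min(u,w).
$$
This proves (21).

Set $\eta=2K\delta$. If $\eta\ge1$, part (b) is trivial because $\hat\Psi^+\le1$. Otherwise, integrate (21) and use $e^x\le1+2x$ on $[0,1]$. For $u,w\in[\eta,1]$, inflating both arguments raises $q(u,w)$ to at most
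$$
q(u,w)\Big(1+\frac{2\eta}u+\frac{2\eta}w\Big). \tag{22}
$$

**Step 2: choosing a partition.** Fix any partition, and replace it by the one with the smallest sum among those obtained by deleting cuts. Write its terms as $q_j=q(u_j,w_j)$, where
$$
u_j=F_0(s_j),\qquad w_j=1-F_1(s_{j-1}+c).
$$
Merging the first $j$ terms gives the single term $u_j$. Merging terms $j,\dots,k$ gives $w_j$. Minimality therefore implies
$$
\sum_{i\le j}q_i\le u_j,\qquad\sum_{i\ge j}q_i\le w_j. \tag{23}
$$

The sequence $u_j$ is nondecreasing and $w_j$ is nonincreasing. Merge the initial terms with $u_j<\eta$, and then merge the remaining final terms with $w_j<\eta$. After inflation, each of these at most two merged terms is at most $\eta+\delta$.

The other indices form a set $\mathcal J$ on which $u_j,w_j\ge\eta$. By (23),
$$
\sum_{j\in\mathcal J}\frac{q_j}{u_j}\le\sum_j\frac{q_j}{\max(\eta,\sum_{i\le j}q_i)}\le\int_0^1\frac{ds}{\max(\eta,s)}=1+\log\frac1\eta .
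$$
The same bound holds for $\sum_{j\in\mathcal J}q_j/w_j$. Together with (22), this gives
$$
\hat\Psi^+(c)\le\sum_jq_j+2(\eta+\delta)+4\eta\Big(1+\log\frac1\eta\Big).
$$
Take the infimum over the initial partition. Since $\delta\le\eta=2K'_\rho\,\delta\log(1/\delta)$, the remainder is at most $K_\rho\,\varepsilon\log^2(1/\varepsilon)$. The interval inclusions follow from Definition 2. ∎
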